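\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Rel}{\mathbf{Rel}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Competing With Strategies by Convexity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
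We give a short proof of the theorem of Han, Rakhlin and Sridharan that minimax regret against a set of strategies is at most twice its sequential Rademacher complexity. The learner follows a perturbed leader, and the analysis compares four values of a convex function of one variable. No minimax theorem, tangent sequence or symmetrization is needed. The proof covers constrained adversaries, arbitrary sets of moves and unbounded losses. We also correct an index in the original definition of the complexity. Read literally, the printed theorem is false, as we show by an example. What we prove is the bound that the original argument reaches before its final re-indexing.
\end{abstract}

\section{Introduction}

Regret usually compares an online learner with the best fixed decision. A more demanding benchmark is a set of \emph{strategies}, each of which looks at past outcomes before it acts. Han, Rakhlin and Sridharan \citep{HRS13} bound the minimax regret against such a set by twice a sequential Rademacher complexity, in which one tree supplies the histories and another supplies the outcomes. Their theorem extends results on static experts \citep{CBL99} and on fixed decisions \citep{RST15}. Our aim is to prove it from the definitions in a few lines.

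The proof in \citep{HRS13} follows the dual approach of \citep{AABR09,RST15,RST11}. It applies a minimax theorem in every round, introduces a tangent sequence, and exchanges the two sequences at random. Since an exchange alters the history seen by the strategies, selector functions are carried through all later rounds. The outcomes are then decoupled from the histories, and the supremum is split in two. The same paper has a round-by-round version, based on the relaxations of \citep{RSS12}. That is the shortest earlier argument we know, and it uses each of these devices as well. Later work on history-dependent losses \citep{BS20} also passes through the dual game.

Two observations remove all of these steps. First, we maximize over the next entry of the history at the outset, after which the dependence on history plays no role. Second, the learner's move can be written down: it is the leader under a worst-case random playout of the future. The analysis then involves a single convex function $\phi$ on the real line. The learner's loss is at most $\frac12(\phi(2)-\phi(0))$. The next value of the potential is at most $\phi(-1)\le\frac12(\phi(0)+\phi(-2))$. The sum of the two bounds is $\frac12(\phi(2)+\phi(-2))$, which is the average over one more Rademacher sign.

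The ingredients have precedents. Perturbed leaders go back to \citep{Hannan57,KV05}, and their reading as gradients of a convex potential is developed in \citep{ALST14}. Our potential is the conditional sequential Rademacher complexity of \citep{RSS12,HRS13}. Joining two trees at a new root is a step in those papers and in the Burkholder method \citep{FRS18}. For linear losses, \citep{SST11} runs mirror descent with a regularizer built from a martingale inequality. Closest to our rule is the random walk on a worst-case tree of \citep[Section 7.4]{RSS12}, where the learner draws a path and then solves a one-round minimax problem. What we add is that playing the leader is enough, together with the convexity argument above. We have not seen this argument before, even for fixed decisions.

Section~\ref{sec:main} states the results and the prediction rule. Section~\ref{sec:counter} shows why the definition in \citep{HRS13} has to be corrected. The proofs are in the Appendix and rely on none of the cited results.

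\section{Minimax Regret and History Trees}
\label{sec:main}

Let $\F$ and $\Z$ be nonempty sets of decisions and outcomes, and let $\ell:\F\times\Z\to\mathbb{R}$ be any function. A strategy $\pi$ consists of maps $\pi_t:\Z^{t-1}\to\F$ for $t=1,\ldots,T$. Fix a nonempty set $\Pi$ of strategies. The cumulative loss of $\pi$ on a history $h=z_{1:t}$ is
$$S_h(\pi)=\sum_{s=1}^t\ell(\pi_s(z_{1:s-1}),z_s).$$
As in the appendix of \citep{HRS13}, the adversary may be constrained: after a history $h$ it must choose from a nonempty set $\cC(h)\subseteq\Z$. A history that obeys the constraints at each step is \emph{feasible}. The unconstrained game has $\cC(h)=\Z$. The value of the game is
\begin{equation}
\label{eq:value}
\Val_T(\Pi)=\inf_{q_1}\sup_{z_1\in\cC(\emptyset)}\E_{f_1\sim q_1}\cdots\inf_{q_T}\sup_{z_T\in\cC(z_{1:T-1})}\E_{f_T\sim q_T}
\left[\sum_{t=1}^T\ell(f_t,z_t)-\inf_{\pi\in\Pi}S_{z_{1:T}}(\pi)\right].
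\end{equation}
We let $q_t$ range over finitely supported distributions on $\F$, so every expectation is a finite sum. Admitting more distributions can only lower the value, so our upper bounds hold in that case too. The loss may also vary with the round, with no change in the proofs. In particular, the convention of \citep{HRS13} that the first round is free is allowed but not needed.

Let $\epsilon_1,\ldots,\epsilon_T$ be independent uniform signs. A \emph{tree} $\z$ is a sequence of maps $\z_t:\{\pm1\}^{t-1}\to\Z$. A \emph{history tree} $\w$ is a sequence of maps $\w_t:\{\pm1\}^{t}\to\Z$ such that $\w_{1:T}(\epsilon)$ is feasible for every $\epsilon$. Each map is evaluated on the appropriate prefix of $\epsilon$. Thus $\z$ labels the nodes of a binary tree and $\w$ labels its edges. In round $t$, both the outcome $\z_t(\epsilon)$ and the history $\w_{1:t-1}(\epsilon)$ are functions of $\epsilon_{1:t-1}$.

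\begin{definition}
\label{def:rad}
With $\w$ ranging over history trees and $\z$ over trees, the sequential Rademacher complexity of $\Pi$ is
$$\Rad(\ell,\Pi)=\sup_{\w,\z}\E\sup_{\pi\in\Pi}\sum_{t=1}^T\epsilon_t\,\ell\big(\pi_t(\w_{1:t-1}(\epsilon)),\z_t(\epsilon)\big).$$
\end{definition}

\begin{theorem}
\label{thm:main}
For any $\F$, $\Z$, $\ell$, $\Pi$ and any constraints,
$$\Val_T(\Pi)\le 2\,\Rad(\ell,\Pi).$$
\end{theorem}

This is Theorem 1 of \citep{HRS13} in its general, constrained form, with one correction. The definition printed there lets $\w_t$ depend only on $\epsilon_{1:t-1}$, so that the history in round $t$ cannot depend on $\epsilon_{t-1}$. Section~\ref{sec:counter} shows that the inequality then fails, even with $2$ replaced by any other constant. Our right-hand side is exactly the quantity marked $(*)$ in the proof in \citep{HRS13}.

The argument also gives the upper bound of \citep[Theorem 2]{HRS13} for supervised learning, with the same correction. In that game the learner sees $x_t\in\X$, predicts $\hat y_t\in\Y=[-1,1]$, and then sees $y_t\in\Y$. Strategies predict $\pi_t(x_{1:t},y_{1:t-1})\in\Y$. The value $\Val^S_T(\Pi)$ is defined as in \eqref{eq:value}, with $\sup_{x_t}\inf_{q_t}\sup_{y_t}\E_{\hat y_t\sim q_t}$ in round $t$.

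\begin{theorem}
\label{thm:sup}
If $\ell(\cdot,y)$ is convex and $L$-Lipschitz for each $y\in\Y$, then
$$\Val^S_T(\Pi)\le 2L\sup_{\x,\y}\E\sup_{\pi\in\Pi}\sum_{t=1}^T\epsilon_t\,\pi_t(\x_{1:t}(\epsilon),\y_{1:t-1}(\epsilon)),$$
where $\x$ ranges over $\X$-valued trees and $\y$ over $\Y$-valued history trees.
\end{theorem}

Two examples indicate the scope of Theorem~\ref{thm:main}.

\begin{example}[Strategies that ignore the past]
For fixed decisions and for static experts, $\w$ drops out of Definition~\ref{def:rad} and the correction makes no difference. For fixed decisions we obtain the sequential Rademacher bound of \citep{RST15}, without its compactness and semicontinuity assumptions.
\end{example}

\begin{example}[A game with a duality gap]
Take a single round, $\F=\Z=\mathbb{N}$, $\ell(f,z)=\ind{f\le z}$, and all constant strategies. The best decision in hindsight has loss $0$, and $\sup_z\E_{f\sim q}\ell(f,z)=1$ for every $q$. Hence $\Val_1(\Pi)=1$. Since $\Rad(\ell,\Pi)=1/2$, the constant $2$ is attained. On the other hand, $\inf_f\E_{z\sim p}\ell(f,z)=0$ for every $p$. The dual game therefore has value $0$, and a minimax swap would be invalid.
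\end{example}

We now describe the learner. For a feasible history $h$ of length $t$, a \emph{playout after $h$} is a random function on $\Pi$ of the form
$$U(\pi)=2\sum_{s=t+1}^T\epsilon_s\,\ell\big(\pi_s(h,\w_{t+1:s-1}),\z_s\big).$$
Here $\z_s$ is a $\Z$-valued function of $\epsilon_{t+1:s-1}$, $\w_s$ is a $\Z$-valued function of $\epsilon_{t+1:s}$, and $(h,\w_{t+1:T})$ is feasible for all signs. Let $\cU(h)$ be the set of these playouts. It is nonempty, and it equals $\{0\}$ when $t=T$. Our potential is the conditional complexity
$$\Rel(h)=\sup_{U\in\cU(h)}\E\sup_{\pi\in\Pi}\big[U(\pi)-S_h(\pi)\big].$$
Directly from the definitions,
\begin{equation}
\label{eq:ends}
\Rel(\emptyset)=2\,\Rad(\ell,\Pi),\qquad \Rel(z_{1:T})=-\inf_{\pi\in\Pi}S_{z_{1:T}}(\pi).
\end{equation}

\textbf{Prediction rule.} Fix $\delta>0$. In round $t$, given $h=z_{1:t-1}$, pool the playouts over all possible next outcomes:
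$$\cU^+(h)=\bigcup_{w\in\cC(h)}\cU(h,w).$$
Choose $U^*\in\cU^+(h)$ and a strategy $\hat\pi=\hat\pi(\epsilon_{t+1:T})\in\Pi$ for each sign sequence, so that
\begin{equation}
\label{eq:rule}
\E\big[U^*(\hat\pi)-S_h(\hat\pi)\big]\ \ge\ \sup_{U\in\cU^+(h)}\E\sup_{\pi\in\Pi}\big[U(\pi)-S_h(\pi)\big]-2\delta .
\end{equation}
Draw fresh signs and play $f_t=\hat\pi_t(h)$. Call the law of this move $q_t$.

In words, $\hat\pi$ is the leader once the past losses are perturbed by $U^*$. The slack $\delta$ is there only because the suprema need not be attained. We make no claim of computational efficiency.

\begin{theorem}
\label{thm:step}
Let $h$ be feasible, of length $t-1<T$, with $\Rel(h)<\infty$. Then a choice satisfying \eqref{eq:rule} exists, and for every $z\in\cC(h)$,
$$\E_{f\sim q_t}\ell(f,z)+\Rel(h,z)\le\Rel(h)+\delta .$$
\end{theorem}

Summing over the rounds gives Theorem~\ref{thm:main}. Since $\delta$ is arbitrary, Theorem~\ref{thm:step} also shows that $\Rel$ is an admissible relaxation, which is the corrected form of \citep[Theorem 3]{HRS13}.

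\section{Competing with Strategies That Stop After a Mistake}
\label{sec:counter}

Let $\Rad^\circ(\ell,\Pi)$ be the complexity as printed in \citep{HRS13}. It is given by the formula of Definition~\ref{def:rad}, with $\w_t$ a function of $\epsilon_{1:t-1}$ only. We show that it does not control the value. To match that paper, we charge no loss in the first round.

Take $\F=\Z=[-1,1]$, $\ell(f,z)=-fz$, and no constraints. Let $\Pi$ consist of the strategies
$$\pi^\sigma_t(z_{1:t-1})=\sigma_t\,\ind{z_{1:t-1}=\sigma_{1:t-1}},\qquad\sigma\in\{\pm1\}^T.$$
Each one recites a fixed sequence until its first mistake and predicts $0$ afterwards. If the outcomes are independent uniform signs, every learner has expected loss $0$, while the strategy with $\sigma=z_{1:T}$ has loss $-(T-1)$. Hence $\Val_T(\Pi)\ge T-1$.

Now suppose that both $\w_t$ and $\z_t$ are functions of $\epsilon_{1:t-1}$. Then
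$$M_k=-\sum_{t=2}^k\epsilon_t\w_t\z_t,\qquad M_0=M_1=0,$$
is a martingale with increments in $[-1,1]$. Fix $\epsilon$ and $\sigma$, and let $k$ be the length of the longest common prefix of $\sigma$ and $\w_{1:T}(\epsilon)$. On this history, $\pi^\sigma$ predicts $\w_t$ in rounds $t\le k$ and $0$ in rounds $t\ge k+2$. Its Rademacher sum is therefore at most $M_k+1$. Doob's inequality $\E\max_kM_k^2\le4\E M_T^2\le 4T$ gives
$$\Rad^\circ(\ell,\Pi)\le 2\sqrt T+1 .$$
So $\Val_T(\Pi)>2\Rad^\circ(\ell,\Pi)$ for $T\ge25$, and no constant factor repairs the inequality. Definition~\ref{def:rad}, in contrast, permits $\w_t=\epsilon_t$ and $\z_t=-1$, which give $\Rad(\ell,\Pi)=T-1$.

The discrepancy enters at the end of the proof in \citep{HRS13}. At $(*)$, the $t$-th entry of the history is selected by $\epsilon_t$ from two candidates that depend on $\epsilon_{1:t-1}$. This is precisely a history tree $\w$. It is then converted into an ordinary tree by setting $\tilde\w_{t+1}=\w_t$. After this shift $\pi_t$ should receive $\tilde\w_{2:t}$, but it is given $\tilde\w_{1:t-1}$. Definition~\ref{def:rad} restores that index and changes nothing else. For each fixed strategy, the summands remain martingale differences.

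\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:step}}]
Fix $z\in\cC(h)$, write $g(\pi)=\ell(\pi_t(h),z)$, and define
$$\phi(\lambda)=\sup_{U\in\cU^+(h)}\E\sup_{\pi\in\Pi}\big[U(\pi)-S_h(\pi)+\lambda g(\pi)\big]\ \in(-\infty,\infty].$$
This function is convex, being built from affine functions of $\lambda$ by suprema and averaging. Since $\cU(h,z)\subseteq\cU^+(h)$ and $S_{(h,z)}=S_h+g$,
\begin{equation}
\label{eq:next}
\Rel(h,z)\le\phi(-1)\le\tfrac12\phi(0)+\tfrac12\phi(-2).
\end{equation}

Take any two members of $\cU^+(h)$, say $U_{+1}\in\cU(h,w_{+1})$ and $U_{-1}\in\cU(h,w_{-1})$. Then $2\epsilon_tg+U_{\epsilon_t}$ is a playout after $h$: set $\z_t=z$ and $\w_t=w_{\epsilon_t}$, and continue with the trees of $U_{\epsilon_t}$. Insert this playout into the definition of $\Rel(h)$, average over $\epsilon_t$, and take the suprema over $U_{+1}$ and $U_{-1}$ separately. This gives
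\begin{equation}
\label{eq:join}
\tfrac12\phi(2)+\tfrac12\phi(-2)\le\Rel(h).
\end{equation}

In particular $\phi(\pm2)$ are finite, and by convexity so is $\phi(0)$. But $\phi(0)$ is the supremum in \eqref{eq:rule}, which does not involve $z$. So a pair $(U^*,\hat\pi)$ satisfying \eqref{eq:rule} exists, and the same pair serves every $z$. Using it as a candidate in $\phi(2)$ gives $\phi(2)\ge\phi(0)-2\delta+2\E g(\hat\pi)$, that is,
\begin{equation}
\label{eq:loss}
\E_{f\sim q_t}\ell(f,z)=\E g(\hat\pi)\le\tfrac12\phi(2)-\tfrac12\phi(0)+\delta .
\end{equation}
Add \eqref{eq:next} and \eqref{eq:loss}, and apply \eqref{eq:join}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We may assume that $\Rel(\emptyset)=2\Rad(\ell,\Pi)$ is finite. By Theorem~\ref{thm:step} and induction, $\Rel$ is then finite on all feasible histories. By \eqref{eq:ends}, the bracket in \eqref{eq:value} equals $\sum_{t}\ell(f_t,z_t)+\Rel(z_{1:T})$. For $t=T,\ldots,1$, bound the infimum in round $t$ by using the distribution $q_t$ of the prediction rule. By Theorem~\ref{thm:step}, each such step replaces $\ell(f_t,z_t)+\Rel(z_{1:t})$ with $\Rel(z_{1:t-1})+\delta$. Hence $\Val_T(\Pi)\le2\Rad(\ell,\Pi)+T\delta$. Let $\delta\to0$.
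\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sup}}]
Fix $x_1$. Consider the unconstrained game with decisions $f\in[-1,1]$, outcomes
$$z_t=(r_t,y_t,x_{t+1})\in[-L,L]\times\Y\times\X,$$
and loss $r_tf$, where $x_{T+1}$ is a dummy. Each $\pi\in\Pi$ is a strategy in this game, since $z_{1:t-1}$ determines $(x_{1:t},y_{1:t-1})$. Define $\Rel$ and the prediction rule using only those playouts in which every $\z_s$ has first coordinate $L$. Along a history tree, $x_{t+1}$ and $y_t$ are functions of $\epsilon_{1:t}$. So $\Rel(\emptyset)$ is at most the right-hand side of the theorem, which is finite.

In the proof of Theorem~\ref{thm:step}, the restriction on playouts affects only \eqref{eq:join}. Define $\psi$ like $\phi$, with $\pi_t(h)$ in place of $g(\pi)$, so that $\phi(\lambda)=\psi(r_t\lambda)$. Joining two playouts at a root with first coordinate $L$ gives $\frac12\psi(2L)+\frac12\psi(-2L)\le\Rel(h)$. The function $\psi(\lambda)+\psi(-\lambda)$ is even and convex, hence nondecreasing in $|\lambda|$. As $|r_t|\le L$, inequality \eqref{eq:join} still holds, and with it Theorem~\ref{thm:step}.

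In the supervised game, let $\hat y_t$ be the mean of $q_t$. After seeing $y_t$, take $r_t\in[-L,L]$ to be a subgradient of $\ell(\cdot,y_t)$ at $\hat y_t$. By convexity of the loss, the regret is at most
$$\sum_{t=1}^Tr_t\hat y_t-\inf_{\pi\in\Pi}\sum_{t=1}^Tr_t\,\pi_t(x_{1:t},y_{1:t-1}).$$
Theorem~\ref{thm:step}, summed over $t$, bounds this by $\Rel(\emptyset)+T\delta$ for every outcome sequence. Let $\delta\to0$ and take the supremum over $x_1$.
\end{proof}

\end{document}
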